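\documentclass[10pt]{article}
\usepackage[top=3.2cm, bottom=3.2cm, left=3cm, right=3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\descr}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\distin}{\texttt{DistinSMOTE}\xspace}
\newcommand{\recon}{\texttt{ReconSMOTE}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Recall}{\mathrm{Recall}}

\begin{document}

\title{\bf SMOTE Signals: Bounding Reconstruction Recall with a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SMOTE creates synthetic records on the segments joining neighboring minority records.
Ganev et al.\ (ICLR 2026) showed that intersecting the resulting lines recovers the real records, with expected recall approaching one exponentially fast in the imbalance ratio.
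They prove an approximate and an exact version of this bound, each by estimating the probability of recovering an individual record.
We derive both, with the same constants, from one deterministic observation: when SMOTE uses $k$ neighbors, each missed record accounts for at least $k-2$ directed edges that received too few points.
The proof takes a few lines and uses no lemma.
It also avoids a per-record estimate that can fail on a fixed dataset.
In addition, we give a short proof of the accompanying distinguishing guarantee, and show that the accompanying claim of perfect reconstruction precision needs a further hypothesis, which we determine.
\end{abstract}

\section{Introduction}
\label{sec:intro}
When one class is rare, as in medical screening or fraud detection, a common remedy is to manufacture more examples of it.
The Synthetic Minority Over-sampling Technique (SMOTE)~\cite{chawla} does so by interpolating between a minority record and one of its $k$ nearest minority neighbors.
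Ganev et al.~\cite{ganev} showed that this exposes the real records in both of the ways SMOTE is used.

\descr{Data Augmentation.}
If real and synthetic records are released together, their attack \distin separates the two kinds by discarding the middle point of each collinear triple.

\descr{Synthetic Data.}
If only synthetic records are released, their attack \recon finds the lines carrying three records and outputs the points where three such lines meet.
Their main quantitative result~\cite[Theorems~3 and~4]{ganev} is
\[
\E[\Recall]\ \ge\ \max\Big\{0,\ \frac{kp-2}{k-2}\Big\},
\]
where $p$ is the probability that a segment receives at least three synthetic records, computed either in a Poisson approximation or exactly.

\descr{Roadmap.}
Our purpose is a simpler proof of this result (Theorem~\ref{thm:recall}).
Each real record has $k$ outgoing edges in the neighbor graph, and any three detected ones reveal it.
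Hence
\[
(k-2)\cdot\#\{\text{missed records}\}\ \le\ \#\{\text{directed edges whose segment received at most two points}\},
\]
and the bound is the expectation of this inequality.
The proof needs nothing else from this paper beyond the definitions.

We also revisit the other two theorems of~\cite{ganev}.
The guarantee for \distin follows from a short induction (Theorem~\ref{thm:distin}).
Perfect precision of \recon is false under the stated assumptions, already for six points and the default $k=5$, and we prove a corrected version (Theorem~\ref{thm:precision}).

\descr{Implications.}
Counting over the whole graph before taking expectations has three benefits:
\begin{enumerate}
\item The approximate and exact bounds have a single proof.
\item No record has to behave like the average one, so the exact bound is established for every fixed dataset that meets the assumptions.
\item The underlying inequality holds however the edges are sampled.
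\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\descr{Notation.}
The real dataset has $n_0$ majority records and a set $X$ of $n_1<n_0$ minority records.
Majority records play no further role, and ``record'' will always mean minority record.
For $x\in X$, let $N(x)\subseteq X\setminus\{x\}$ consist of its $k$ nearest neighbors, with ties broken in any fixed way.
An \emph{arc} is a directed edge $x\to y$ with $y\in N(x)$; it has a tail $x$, a segment $[x,y]$, and a line $xy$.
There are $n_1k$ arcs.
An arc is \emph{mutual} if its reverse is also an arc, and \emph{one-way} otherwise.
Let $\alpha$ be the fraction of arcs that are mutual, and put
\[
r=\frac{n_0}{n_1},\qquad m=n_0-n_1,\qquad \theta=\frac1{n_1k},\qquad \lambda=m\theta=\frac{r-1}{k}.
\]

\descr{SMOTE.}
In each of $m$ independent steps, SMOTE draws a uniform arc $x\to y$ and an independent uniform $u\in(0,1)$, and emits the synthetic record $x+u(y-x)$.
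We discard the null event that two records coincide.
The \emph{load} of an arc is the number of steps that drew it or its reverse.
An arc is \emph{light} if its load is at most $2$.
The \emph{Poisson approximation} of~\cite{ganev} treats the number of draws of each arc as $\Poi(\lambda)$.

\descr{Privacy Attacks.}
The guarantees of~\cite{ganev} concern two geometric rules.
The \distin rule labels a record of the augmented dataset synthetic if it lies strictly between two other records, and real otherwise.
The \recon rule calls a line \emph{detected} if it contains at least three synthetic records, and outputs every point on at least three distinct detected lines.
A real record that it does not output is \emph{missed}.

\section{Related Work}
\label{sec:related}
The attacks, the two recall bounds, and the distribution of the loads are all due to Ganev et al.~\cite{ganev}, whose proofs are the only earlier ones we know.
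For the approximate bound, they fix a record, introduce the number $S$ of its reconstructed segments, split $\E[S]$ according to whether $S\ge3$, solve for $\Pr\{S\ge3\}$, and average over records by symmetry.
For the exact bound, they model mutuality by a random indicator on each edge and run the argument again through two lemmas.

Their splitting step is Markov's inequality for $k-S$, and our count rests on the same fact, that $S\le2$ means $k-S\ge k-2$.
The difference is that we sum this fact over the dataset before any probability enters, which is the standard combination of double counting and linearity of expectation~\cite{alon}.
This removes the per-record probabilities, the symmetry step, the mutuality indicators, and both lemmas.
The change also affects validity: on a fixed dataset, the per-record estimate~\cite[Lemma~2]{ganev} can be false (Appendix~\ref{app:node}).

More recently, Lautraite et al.~\cite{lautraite} adapted \recon to the Avatar generator, using pairs of close points as well as collinear triples, and evaluated it experimentally.
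Other theoretical work on SMOTE~\cite{sakho,kamalov} studies the distribution of the synthetic records.

\section{Guarantees for Privacy Attacks vs.\ SMOTE}
\label{sec:att}

\subsection{Adversarial Model}
\descr{Objectives.}
The adversary sees one release, augmented or synthetic, and tries to output $X$.
Precision is perfect if every output point belongs to $X$.
Recall is the fraction of $X$ that is output.

\descr{Data Assumptions.}
We use the assumptions of~\cite{ganev}, with the same numbering.

\begin{assumption}[Real-valued features]\label{ass:real}
$X\subset\mathbb{R}^d$.
\end{assumption}
\begin{assumption}[Global non-collinearity]\label{ass:global}
Every line contains at most two points of $X$.
\end{assumption}
\begin{assumption}[Minimum $k$]\label{ass:k}
$k\ge3$.
\end{assumption}
\begin{assumption}[Local non-degeneracy]\label{ass:local}
For each $x\in X$, the $k$ arcs with tail $x$ have distinct lines.
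\end{assumption}

\noindent
Assumption~\ref{ass:local} is a consequence of Assumption~\ref{ass:global}.

\subsection{Distinguishing Attack}
The following fact is used without proof in~\cite{ganev}.
We need it for Theorems~\ref{thm:distin} and~\ref{thm:precision}, but not for the recall bound.

\begin{lemma}[No accidental collinearity]\label{lem:lines}
Under Assumptions~\ref{ass:real}--\ref{ass:global}, with probability~$1$, any three collinear records, real or synthetic, lie on the segment of a single arc.
\end{lemma}

\begin{proof}
Add the synthetic records one at a time; at the start there is no collinear triple.
Condition on the earlier records and on the arc $x\to y$ drawn for the next record $z$.
A line other than $xy$ meets $[x,y]$ at most once, so almost surely $z$ avoids all of the finitely many such lines spanned by earlier records.
Every new collinear triple therefore lies on the line $xy$.
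If $a\notin\{x,y\}$ is an earlier record on this line, then by induction $a,x,y$ lie on the segment of an arc.
That segment is $[x,y]$, since the line contains no other real record.
\end{proof}

\begin{theorem}[\distin precision and recall; {\cite[Theorem~1]{ganev}}]\label{thm:distin}
Under Assumptions~\ref{ass:real}--\ref{ass:global}, the \distin rule almost surely labels every record correctly.
\end{theorem}

\begin{proof}
A synthetic record lies strictly between the ends of its arc.
If a real record lay strictly between two records, Lemma~\ref{lem:lines} would place it strictly between two real ones, contrary to Assumption~\ref{ass:global}.
\end{proof}

\subsection{Reconstruction Attack}

\descr{Precision.}
Theorem~2 of~\cite{ganev} asserts that \recon almost surely has perfect precision under Assumptions~\ref{ass:real}--\ref{ass:k}.
For a counterexample, take the octahedron $X=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb{R}^3$ and $k=5$.
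The points lie on a sphere, so no three are collinear.
Every ordered pair of distinct points is an arc, and the three coordinate axes meet at $0\notin X$.
For $r=20$ we have $m=114$, and the origin is output with probability at least
\[
1-3\Pr\{\Bin(114,\tfrac1{15})\le2\}>0.95 .
\]
Such concurrent lines are the only obstruction.

\begin{theorem}[\recon precision, corrected]\label{thm:precision}
Under Assumptions~\ref{ass:real}--\ref{ass:global}, \recon almost surely has perfect precision, provided that no point outside $X$ lies on three distinct arc lines.
This condition is necessary when $m\ge9$, and it holds whenever no four points of $X$ are coplanar.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lines}, almost surely every detected line is an arc line, so the condition suffices.
If $m\ge9$, any three given arc lines are all detected with positive probability, so it is necessary.
Finally, two distinct arc lines that meet outside $X$ share no real record, so their four real records are distinct and coplanar.
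\end{proof}

\descr{Recall.}
We now prove the main result.
Case~(a) gives Theorem~3 of~\cite{ganev}, and case~(b) is their Theorem~4.

\begin{theorem}[\recon expected recall, approximate and exact]\label{thm:recall}
Under Assumptions~\ref{ass:real}, \ref{ass:k}, and~\ref{ass:local},
\begin{equation}\label{eq:bound}
\E[\Recall]\ \ge\ \max\Big\{0,\ \frac{kp-2}{k-2}\Big\},
\end{equation}
where
\begin{itemize}
\item[(a)] $p=1-e^{-\lambda}\big(1+\lambda+\lambda^2/2\big)$ in the Poisson approximation;
\item[(b)] $p=(1-\alpha)\Pr\{\Bin(m,\theta)\ge3\}+\alpha\Pr\{\Bin(m,2\theta)\ge3\}$ for SMOTE itself.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M$ count the missed records and $L$ the light arcs.
Three non-light arcs with a common tail give three distinct detected lines through it, so a missed record is the tail of at least $k-2$ light arcs.
Each arc has one tail, hence
\begin{equation}\label{eq:count}
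(k-2)\,M\ \le\ L .
\end{equation}
In (a), each load is at least a $\Poi(\lambda)$ variable; in (b), it is $\Bin(m,\theta)$ for a one-way arc and $\Bin(m,2\theta)$ for a mutual one.
Summing over arcs gives $\E[L]\le n_1k(1-p)$ in both cases, so
\[
\E[\Recall]=1-\frac{\E[M]}{n_1}\ \ge\ 1-\frac{k(1-p)}{k-2}=\frac{kp-2}{k-2}. \qedhere
\]
\end{proof}

\descr{Remarks.}
In their exact bound, Ganev et al.\ count a record as recovered when it is \emph{identifiable}, that is, an endpoint of three segments that each received at least three points.
The proof applies unchanged when $M$ counts the records that are not identifiable.
It also covers a random dataset of fixed size in which a uniformly chosen arc is mutual with probability $\alpha$: the quantity $p$ is affine in $\alpha$, so the estimate for $\E[L]$ survives averaging over datasets.

\section{\recon with Relaxed Assumptions}
\label{sec:relaxed}

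\descr{Other Sampling Schemes.}
Inequality~\eqref{eq:count} does not depend on how the arcs are drawn.
Thus~\eqref{eq:bound} also holds for non-uniform or dependent draws, with $p$ the expected fraction of arcs that are not light.

\descr{Two Supporting Lines.}
Suppose that Assumptions~\ref{ass:real}--\ref{ass:global} hold and no four points of $X$ are coplanar.
By the proof of Theorem~\ref{thm:precision}, the adversary can then output every intersection of \emph{two} detected lines and keep perfect precision.
The count becomes $(k-1)M\le L$, so $\E[\Recall]\ge(kp-1)/(k-1)$ for all $k\ge2$.

\descr{Without the Poisson Approximation.}
If $\lambda\ge3$ (for $k=5$, if $r\ge16$), the value of $p$ in case~(a) is valid for SMOTE itself.
This follows from a classical comparison of binomial and Poisson tails~\cite{anderson}.
Hoeffding~\cite{hoeffding} (see also~\cite[Theorem~2.1]{tang}) proved that a sum $T$ of $t$ independent Bernoulli variables with $\E[T]=\lambda$ satisfies $\Pr\{T\le c\}\le\Pr\{\Bin(t,\lambda/t)\le c\}$ for integers $0\le c\le\lambda-1$.
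Pad $\Bin(m,\theta)$ with zero summands, take $c=2$, and let $t\to\infty$.
It follows that each arc is light with probability at most $\Pr\{\Poi(\lambda)\le2\}$, which is all that case~(a) uses.

\section{Conclusion}
Both recall bounds of Ganev et al.\ follow by taking the expectation of $(k-2)M\le L$.
Their distinguishing guarantee holds as stated, and their precision guarantee holds once three arc lines are forbidden to meet outside the data.

\descr{Limitations and Future Work.}
As in~\cite{ganev}, the theorems concern the geometric rules in exact arithmetic.
For speed, the pseudocode in~\cite{ganev} seeks collinear triples only among the $2kr$ nearest neighbors of each point.
We make no recall claim for this truncated search, and Appendix~\ref{app:search} shows that it does not always satisfy~\eqref{eq:bound}.
(The truncation has no effect in the octahedron example, where $2kr>m$.)
It would be useful to find natural conditions on the data under which it loses nothing.

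\appendix

\section{The Exact Bound Can Fail for an Individual Record}
\label{app:node}
Lemma~2 of~\cite{ganev} bounds the probability that each given record is identifiable from below by the right side of~\eqref{eq:bound}, with $p$ as in case~(b).
Its proof takes every arc to be mutual with the same probability $\alpha$.
On a fixed dataset, where $\alpha$ is only an average over arcs, the conclusion can fail.

Let $k=3$, and let $X$ consist of a regular tetrahedron and a distant point $w$ in general position.
The twelve arcs within the tetrahedron are mutual and the three leaving $w$ are one-way, so $\alpha=4/5$.
Put $q_j=\Pr\{\Bin(m,j/15)\le2\}$ for $j=1,2$.
The record $w$ is an endpoint of only three segments, so it fails to be identifiable with probability at least $q_1$.
The per-record bound would limit this probability to
\[
3(1-p)=\tfrac35\,q_1+\tfrac{12}5\,q_2,
\]
which is less than $q_1$ for large $m$, because $q_2/q_1\to0$.
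Theorem~\ref{thm:recall} is unaffected, since its proof uses only the total number of mutual arcs.

\section{The Recall Bound Can Fail for the Truncated Search}
\label{app:search}
The truncated search detects a line only if it contains three synthetic records, two of which are among the $2kr$ nearest synthetic neighbors of the third.
The following example, whose parameters are far from practical ones, shows why~\eqref{eq:bound} must be read as a statement about the reconstruction rule.

Let $k=3$, fix an integer $r>1$, and take $X=\{e_1,\dots,e_{n_1}\}\subset\mathbb{R}^{n_1}$, with ties broken toward smaller indices.
We let $n_1\to\infty$.
A record $e_i$ with $i\ge5$ lies on exactly three arc lines, those to $e_1,e_2,e_3$.
By Lemma~\ref{lem:lines}, it is almost surely missed if the line $e_ie_1$ goes undetected.
No other arc puts a synthetic record on that line.

Set $\varepsilon=1/25$ and $\delta=\varepsilon/\sqrt2$.
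Let $A_i$ be the event that $[e_i,e_1]$ receives exactly three records, two within $\varepsilon$ of $e_1$ and one within $\varepsilon$ of $e_i$.
Then
\[
\Pr(A_i)=3\binom m3(\delta\theta)^3(1-\theta)^{m-3}\ \longrightarrow\ \tfrac12\delta^3\lambda^3e^{-\lambda}.
\]
Let $B_i$ be the event that more than $6r$ synthetic records lie within $\varepsilon$ of the set $\{(e_j+e_2)/2: j\ge5,\ j\ne i\}$.
Each step produces such a record with probability at least $2\delta\theta(n_1-5)$, which tends to $2\delta/3$.
As $m\to\infty$, it follows that $\Pr(B_i)\to1$.

On $A_i\cap B_i$, each of the three records on $[e_i,e_1]$ has more than $6r$ other synthetic records within distance $\sqrt{3/2}+2\varepsilon<1.31$.
Each is also at distance at least $\sqrt2-2\varepsilon>1.33$ from one of the other two.
The line is therefore undetected, and $e_i$ is missed.
These probabilities are the same for all $i\ge5$, so the truncated search has
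\[
\liminf_{n_1\to\infty}\ \E[1-\Recall]\ \ge\ \tfrac12\delta^3\lambda^3e^{-\lambda}.
\]
Here $\alpha=4/n_1\to0$, so in the limit both versions of~\eqref{eq:bound} would allow at most $3e^{-\lambda}(1+\lambda+\lambda^2/2)$.
This is smaller once $\lambda=(r-1)/3$ is large enough.

\end{document}
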